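\documentclass{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{algorithmic}
\usepackage[ruled]{algorithm}
\usepackage{enumerate}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\x}{\mathbf x}
\newcommand{\y}{\mathbf y}
\newcommand{\z}{\mathbf z}
\newcommand{\h}{\mathbf h}
\newcommand{\e}{\mathbf e}
\newcommand{\br}{\mathbf r}
\newcommand{\bv}{\mathbf v}
\newcommand{\bw}{\mathbf w}
\newcommand{\C}{\mathbb{C}}
\newcommand{\OMMP}{{\rm OMMP}}
\newcommand{\supp}{{\rm supp}}
\newcommand{\Spark}{{\rm Spark}}
\newcommand{\abs}[1]{\lvert#1\rvert}

\begin{document}
\title[Orthogonal multi-matching pursuit under RIP]{A short proof of sparse
recovery by orthogonal multi-matching pursuit under RIP}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
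Orthogonal multi-matching pursuit, $\OMMP(M)$, is the variant of orthogonal
matching pursuit that takes $M$ atoms at a time. A theorem of Xu states that, when
the restricted isometry constant is at most $1/10$, it recovers $s$-sparse signals
within $\max\{s,8s/M\}$ iterations. In this paper, we prove the better bound
$\lceil 3/M\rceil s$ by a half-page induction which uses three standard
inequalities. It needs no dyadic decomposition, no exponential decay estimate and
no case distinction. We make explicit one assumption that the original proof uses
tacitly, namely that the order of the RIP covers the selected atoms. It is
automatic under $(9s,1/10)$-RIP for $M\leq 8$ and an empty initial set, and we show
that the general statement is false without it. The same induction shows that
$\OMMP(2)$ needs only $s$ iterations under $(3s,1/20)$-RIP, which confirms a
conjecture of Xu.
\end{abstract}
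\maketitle

\section{Introduction}

\subsection{Orthogonal Matching Pursuit}

Orthogonal matching pursuit (OMP) is a greedy method for finding a sparse vector
$\x\in\C^N$ from the samples $\y=A\x$, where $A\in\C^{m\times N}$ has columns
$a_1,\ldots,a_N$ of unit length. It repeatedly picks the column best correlated
with the residual and then fits $\y$ by least squares on all the columns picked so
far. We write $\Sigma_s$ for the set of {\em $s$-sparse} vectors, i.e., those with
at most $s$ non-zero entries. Two properties of $A$ enter the analysis, the first of
which is due to Cand\`es and Tao \cite{CT}.

\begin{defn}
The matrix $A$ satisfies the restricted isometry property {\em $(k,\delta)$-RIP},
where $0\leq\delta<1$, if
$$
(1-\delta)\|\z\|_2^2\leq\|A\z\|_2^2\leq(1+\delta)\|\z\|_2^2
\qquad\text{for all }\z\in\Sigma_k.
$$
The number $\Spark(A)$ is the least number of linearly dependent columns of $A$. It
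is $\infty$ if all the columns are independent.
\end{defn}

There are two kinds of RIP results for OMP. In the first, the algorithm is stopped
after $s$ iterations. Davenport and Wakin \cite{DW} proved that
$(s+1,\frac{1}{3\sqrt s})$-RIP is then sufficient for recovery, while an RIP constant
independent of $s$ is not \cite{Rauhut}. In the second, the algorithm runs longer
and may pick wrong atoms. Zhang \cite{Zhang} proved that $30s$ iterations suffice
under $(31s,1/3)$-RIP. His method was developed by Foucart \cite{Foucart}, by
Livshitz and Temlyakov \cite{LivT}, and by Wang and Shim \cite{WS}, who reached
$\lceil 2.8s\rceil$ iterations with the RIP constant $2\cdot10^{-5}$. Cohen, Dahmen
and DeVore \cite{CDD} gave a structurally simpler proof of Zhang's theorem, with a
larger number of iterations.

\subsection{Orthogonal Multi-matching Pursuit and Main Results}

The algorithm $\OMMP(M)$, also called the orthogonal super greedy algorithm
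\cite{LiuT} or generalized OMP \cite{WKS}, picks $M$ columns in each iteration (see
Algorithm 1). Thus $\OMMP(1)$ is OMP. Ties may be broken in any way.

\begin{algorithm}
\begin{algorithmic}
\STATE {\bf Input:} $A$, $\y$, an integer $M\geq1$, an initial set
$\Lambda^0\subset\{1,\ldots,N\}$
\FOR{$\ell=0,1,2,\ldots$}
\STATE $\x^\ell=$ a minimizer of $\|\y-A\z\|_2$ subject to
$\supp(\z)\subset\Lambda^\ell$
\STATE $\br^\ell=\y-A\x^\ell$ and $\h^\ell=A^H\br^\ell$
\STATE $T^\ell=$ a set of $M$ indices $j$ at which $\abs{\h^\ell_j}$ is largest
\STATE $\Lambda^{\ell+1}=\Lambda^\ell\cup T^\ell$
\ENDFOR
\end{algorithmic}
\caption{$\OMMP(M)$}
\end{algorithm}

Throughout the paper, $\x\in\Sigma_s$, $S:=\supp(\x)$ and
$s':=\#(S\setminus\Lambda^0)$. The main theorem of Xu \cite[Theorem 1]{Xu} makes
the following assertion.
\begin{quote}
(X)\quad Under $(9s,1/10)$-RIP and $\Spark(A)>\max\{Ms',8s'\}+\#\Lambda^0$, at most
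$\max\{s',8s'/M\}$ iterations of $\OMMP(M)$ are needed to recover $\x$ from
$\y=A\x$.
\end{quote}
Its principal consequence is that $\OMMP(8)$, started from $\Lambda^0=\emptyset$,
needs at most $s$ iterations. The journal version \cite{Xu15} states this
consequence for $\OMMP(12)$ under $(25s,1/10)$-RIP. Wang, Kwon, Li and Shim
\cite{WKLS} obtained the iteration count of (X), with stability to noise, under
$(\max\{9,M+1\}s,1/8)$-RIP. The proofs in \cite{Xu,WKLS} follow Zhang's multiscale
method. We consider two questions, the second of which is raised as a conjecture in
\cite{Xu}.
\begin{enumerate}[{\bf Question} 1]
\item {\em Is there a direct proof of Xu's theorem, without the multiscale method?}
\item {\em Does $\OMMP(2)$ recover every $s$-sparse signal within $s$ iterations
when the RIP constant is a small absolute constant?}
\end{enumerate}

The statement (X) needs one correction. Its proof applies the RIP to the vectors
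$\x-\x^\ell$, which are supported in $S\cup\Lambda^\ell$ (see Lemma 4 and inequality
(28) in \cite{Xu}). So it tacitly assumes that these sets have at most $9s$
elements, which can fail when $M$ or $\#\Lambda^0$ is large. Our main result, which
answers Question 1, records this assumption as \eqref{eq:cover}.

\begin{thm}\label{th:main}
Let $\y=A\x$ and $K:=\lceil 3/M\rceil s'$. Suppose that $A$ satisfies
$(k,1/10)$-RIP, that $\Spark(A)>MK+\#\Lambda^0$, and that
\begin{equation}\label{eq:cover}
\#(S\cup\Lambda^\ell)\leq k\qquad\text{for each $\ell\leq K$ with
$S\not\subset\Lambda^\ell$.}
\end{equation}
Then $\OMMP(M)$ recovers $\x$ within $K$ iterations, i.e., $\x^K=\x$.
\end{thm}

Since $K\leq\max\{s',8s'/M\}$, the choice $k=9s$ gives (X), for every $M$ and every
$\Lambda^0$, under the assumption on which its original proof rests. To obtain a
condition on $A$ alone, note that $\#(S\cup\Lambda^\ell)\leq M\ell+s'+\#\Lambda^0$,
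that $MK\leq\max\{M,4\}s'$, and that $(k,1/10)$-RIP implies $\Spark(A)>k$. Hence we
have

\begin{cor}\label{co:main}
If $A$ satisfies $(MK+s'+\#\Lambda^0,1/10)$-RIP, then $\OMMP(M)$ recovers $\x$
within $K=\lceil 3/M\rceil s'$ iterations. In particular, {\rm (X)} holds exactly as
stated when $M\leq8$ and $\Lambda^0\subset S$. Moreover, $\OMMP(3)$ with
$\Lambda^0=\emptyset$ recovers every $s$-sparse signal within $s$ iterations under
$(4s,1/10)$-RIP.
\end{cor}

The next theorem shows that no proof can simply omit \eqref{eq:cover}: read
literally, (X) is false.

\begin{thm}\label{th:example}
Let $H\geq1$ be an integer. In each of the following cases, there are an invertible
matrix $A$ with unit columns satisfying $(9s,1/10)$-RIP and a signal $\x\in\Sigma_s$
which $\OMMP(M)$ does not recover within $H$ iterations:
\begin{enumerate}[{\rm (i)}]
\item $s=1$, $M\geq1$ and $\#\Lambda^0=900$;
\item $s\geq2$, $M\geq2000$ and $\Lambda^0=\emptyset$.
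\end{enumerate}
\end{thm}

Theorem \ref{th:example} is proved in Section 2, and Question 2 is answered in
Section 3. The whole proof of Theorem \ref{th:main} is in Appendices A and B, which
do not depend on those sections or on any cited result.

\begin{remark}
The proof in \cite{Xu} sorts the entries of $\x$ into dyadic groups and selects a
stopping scale. It proves exponential decay of the residual at each scale, sums over
the scales, and restarts the algorithm, with two cases for the stopping scale. The
simplest earlier argument known to us is that of \cite{CDD}, for $M=1$. It avoids
the restart, but keeps Zhang's decay lemma, a stopping index and two cases. We
replace all of this by one invariant:
\begin{quote}
{\em after $i\lceil3/M\rceil$ iterations, any $s'-i$ of the entries of $\x$ not yet
found carry at least $2/3$ of the energy of the residual.}
\end{quote}
For $i=s'$ this says that the residual is zero. The argument uses the smallness of
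the RIP constant, whereas Zhang's method also applies to constants close to $1$.
\end{remark}

\begin{remark}
The three inequalities of Lemma \ref{le:basic} are standard (cf.\
\cite{DW,Zhang,Xu}). Comparing the residual with the energy of the smallest entries
of $\x$, in order to count the missing indices, is part of Zhang's method and also
appears in \cite{CDD}. Closest to our argument is \cite[Section 2]{LivT}, where the
decrease of the residual in one OMP step is bounded below in terms of the square of
a suitable missing entry. That argument is completed by an appeal to a Zhang-type
theorem. To our knowledge, the invariant above and its inductive proof are new.
\end{remark}

\section{Examples}

In this section we prove Theorem \ref{th:example}. In both examples, one correct
column lies very close to the span of the columns already selected, which an RIP of
small order does not prevent. We denote the coordinate vectors by $\e_j$.

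\begin{proof}[Proof of Theorem \ref{th:example}]
(i) Split the index set as $F\cup G\cup\{N\}$, with $\#F=f$ and $\#G=HM$. Fix
$0<\epsilon\leq f^{-1/2}$ with $(HM+1)\epsilon<1$, and set
$$
a_j:=\e_j\quad(j\neq N),\qquad
a_N:=\alpha\sum_{j\in F}\e_j+\epsilon\sum_{j\in G\cup\{N\}}\e_j,
$$
where $\alpha\in(0,f^{-1/2})$ is chosen so that $\|a_N\|_2=1$. The matrix $A$ is
triangular and invertible. The Gram matrix of any $k$ columns differs from the
identity only in the row and the column of $a_N$, by a vector of norm at most
$\sqrt{k/f}$. Hence $A$ satisfies $(k,\sqrt{k/f})$-RIP for $k<f$.

Take $f=900$, $\x=\e_N$ and $\Lambda^0=F$. As long as
$F\subset\Lambda^\ell\subset F\cup G$, the residual is $a_N$ with its entries in
$\Lambda^\ell$ set to zero. Therefore $\h^\ell$ vanishes on $\Lambda^\ell$, equals
$\epsilon$ on $G\setminus\Lambda^\ell$, and
$$
0<\h^\ell_N\leq(HM+1)\epsilon^2<\epsilon.
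$$
So the first $H$ iterations select only indices from $G$, and $N\notin\Lambda^H$.

(ii) Use the same construction with $f=(s-1)(M-1)$ and with $s-1$ additional indices
$i=1,\ldots,s-1$, for which $a_i:=\e_i$. Since $9s/f\leq18/1999<1/100$, the RIP of
order $9s$ holds with a constant strictly below $1/10$. Split $F$ into sets
$F_1,\ldots,F_{s-1}$ of size $M-1$, and redefine
$$
a_j:=\sqrt{1-\eta^2}\,\e_j+\eta\,\e_i\qquad(j\in F_i).
$$
By continuity, for small $\eta\in(0,1)$ the matrix is still invertible and satisfies
$(9s,1/10)$-RIP. Let $\x_i:=(3/\eta)^{s-i}$ for $1\leq i<s$, let $\x_N:=1$, and let
the other entries be zero.

We claim that $\Lambda^\ell=\bigcup_{i\leq\ell}(\{i\}\cup F_i)$ for $\ell\leq s-1$.
Suppose that this holds for some $\ell$. The selected columns then span the same
space as the corresponding $\e_j$, so $\br^\ell$ is $\y$ with its entries in
$\Lambda^\ell$ set to zero. For $\ell<i<s$, the $M$ entries of $\h^\ell$ on
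$\{i\}\cup F_i$ therefore lie in $[\eta\x_i,\x_i+1]$, and all remaining entries lie
in $[0,1]$. Since $\eta\x_i\geq3$, and $\eta\x_i=3\x_{i+1}>\x_{i+1}+1$ when
$i<s-1$, we obtain $T^\ell=\{\ell+1\}\cup F_{\ell+1}$ if $\ell<s-1$. This proves the
claim. After $s-1$ iterations the residual is as in (i), and the next $H$ iterations
miss the index $N$.
\end{proof}

\begin{remark}
Both examples work with any order $k<f/100$ in place of $9s$. So the order of the
RIP has to grow linearly in $\#\Lambda^0$ and in $Ms$, as it does in Corollary
\ref{co:main}. For $s\geq M$, example (ii) also contradicts the noiseless statement
with order $7s$ in Theorem 2 of the arXiv version of \cite{WKLS}. We have not
optimized the number $2000$, and we do not decide whether \eqref{eq:cover} can be
omitted when $\Lambda^0=\emptyset$ and $8<M<2000$. To obtain examples with $m<N$,
take the direct sum of $A$ with the $n\times(n+1)$ matrix of the unit vertices of a
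regular simplex, for large $n$. This keeps the RIP, gives the spark $n+1$, and does
not affect the iterations above.
\end{remark}

\section{Extension}

With other numerical constants, the proof of Theorem \ref{th:main} gives fewer
iterations and also tolerates noise.

\begin{thm}\label{th:two}
Let $\y=A\x+\bw$ and $K:=\lceil2/M\rceil s'$. Suppose that $A$ satisfies
$(MK+s'+\#\Lambda^0,1/20)$-RIP. Then the iterates of $\OMMP(M)$ satisfy
$$
\|\br^K\|_2\leq200\|\bw\|_2\qquad\text{and}\qquad\|\x-\x^K\|_2\leq207\|\bw\|_2.
$$
\end{thm}

\begin{remark}
Take $\bw=0$ and $\Lambda^0=\emptyset$. Under $(3s,1/20)$-RIP, every $s$-sparse
signal is then recovered by OMP within $2s$ iterations and by $\OMMP(2)$ within $s$
iterations. This answers Question 2. By \cite{Rauhut}, $s$ iterations are not enough
for $M=1$, so $M=2$ is the least possible value.
\end{remark}

For slowly-decaying signals and $M\leq\sqrt{s'}$, Xu \cite[Theorem 2]{Xu} gives the
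bound $\lfloor8(C_0^2+2)s'/M\rfloor$ on the number of iterations, where
$C_0:=\max_{j\in S}\abs{\x_j}/\min_{j\in S}\abs{\x_j}$. The proof is a second
multiscale induction, with the same tacit assumption. The result follows from
Theorem \ref{th:main} in a few lines, in the following form.

\begin{thm}\label{th:slow}
If $1\leq M\leq\sqrt{s'}$, then Theorem \ref{th:main} also holds with
$K:=\lfloor(2C_0^2+1)s'/M\rfloor$.
\end{thm}

\appendix

\section{A Lemma}

For an index set $T$, let $A_T$ be the matrix of the columns indexed by $T$, and let
$\z_T$ be the restriction of $\z$ to $T$, extended by zero when necessary. We set
$$
U^\ell:=S\setminus\Lambda^\ell,\qquad R_\ell:=\|\br^\ell\|_2^2.
$$
Both the sets $U^\ell$ and the numbers $R_\ell$ are non-increasing in $\ell$.

\begin{lem}\label{le:basic}
Suppose that $\y=A\x$, that $A$ satisfies $(k,\delta)$-RIP, and that
$\#(S\cup\Lambda^K)\leq k$. Then
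\begin{align}
R_\ell&\leq(1+\delta)\|\x_{U^\ell}\|_2^2 &&(\ell\leq K),\label{eq:a}\\
\|(\h^\ell-\x)_{U^\ell}\|_2^2&\leq\frac{\delta^2}{1-\delta}\,R_\ell
&&(\ell\leq K),\label{eq:b}\\
R_\ell-R_{\ell+1}&\geq\frac{\|\h^\ell_{T^\ell}\|_2^2}{1+\delta}
&&(\ell<K).\label{eq:c}
\end{align}
\end{lem}

\begin{proof}
The vector $\x-\x_{U^\ell}$ is supported in $\Lambda^\ell$. So the minimality of
$\x^\ell$ gives $R_\ell\leq\|A\x_{U^\ell}\|_2^2$, and \eqref{eq:a} follows.

Set $W:=S\cup\Lambda^\ell$ and $\z:=\x-\x^\ell$. Then $\z$ is supported in $W$,
agrees with $\x$ on $U^\ell$, and satisfies $A\z=\br^\ell$. By the RIP, the Hermitian
matrix $A_W^HA_W-I$ has norm at most $\delta$. Hence
$$
\|(\h^\ell-\z)_W\|_2^2=\|(A_W^HA_W-I)\z_W\|_2^2\leq\delta^2\|\z\|_2^2
\leq\frac{\delta^2}{1-\delta}R_\ell,
$$
which implies \eqref{eq:b}.

Finally, set $\bv:=\h^\ell_{T^\ell}$, so that
$\langle\br^\ell,A\bv\rangle=\|\bv\|_2^2$. As $\x^\ell+\bv/(1+\delta)$ is supported
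in $\Lambda^{\ell+1}$, we have
$$
R_{\ell+1}\leq\Big\|\br^\ell-\frac{A\bv}{1+\delta}\Big\|_2^2
=R_\ell-\frac{2\|\bv\|_2^2}{1+\delta}+\frac{\|A\bv\|_2^2}{(1+\delta)^2}
\leq R_\ell-\frac{\|\bv\|_2^2}{1+\delta},
$$
which is \eqref{eq:c}.
\end{proof}

\section{Proof of Theorem \ref{th:main}}

\begin{proof}[Proof of Theorem \ref{th:main}]
If $S\subset\Lambda^K$, then $A\x^K=A\x$, and $\x^K=\x$ because
$\#\Lambda^K<\Spark(A)$. Otherwise $\#(S\cup\Lambda^K)\leq k$ by \eqref{eq:cover}.
Then Lemma \ref{le:basic} applies with $\delta=1/10$, and by the RIP it is enough to
prove that $R_K=0$.

Set $t:=\lceil3/M\rceil$. We show by induction on $i=0,\ldots,s'$ that
\begin{equation}\label{eq:inv}
\|\x_C\|_2^2\geq\tfrac23R_{it}\qquad\text{for every $C\subset U^{it}$ with
$\#C=s'-i$.}
\end{equation}
For $i=s'$, the choice $C=\emptyset$ gives $R_K=0$, as required. For $i=0$, the only
choice is $C=U^0$, and \eqref{eq:inv} follows from \eqref{eq:a}.

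Suppose that \eqref{eq:inv} holds for some $i<s'$ but fails for $i+1$, and set
$n:=it$. Then there is a set $C\subset U^{n+t}$ with
$$
\#C=s'-i-1\qquad\text{and}\qquad\|\x_C\|_2^2<\tfrac23R_{n+t}.
$$
Let $B:=U^{n+t}\setminus C$. By \eqref{eq:a},
\begin{equation}\label{eq:B}
\|\x_B\|_2^2>\big(\tfrac{10}{11}-\tfrac23\big)R_{n+t}=\tfrac{8}{33}R_{n+t}.
\end{equation}
In particular $B\neq\emptyset$. Let $\theta:=\min_{j\in B}\abs{\x_j}$. Adding to $C$
an index where this minimum is attained, we get a subset of $U^n$ of size $s'-i$. So
\eqref{eq:inv} gives
$\frac23R_n\leq\|\x_C\|_2^2+\theta^2<\frac23R_{n+t}+\theta^2$, i.e.,
\begin{equation}\label{eq:small}
R_n-R_{n+t}<\tfrac32\theta^2.
\end{equation}

We next show that the residual must decrease by more than this. Let $n\leq\ell<n+t$.
By \eqref{eq:B}, \eqref{eq:small} and $\theta\leq\|\x_B\|_2$,
$$
R_\ell\leq R_n<\big(\tfrac{33}{8}+\tfrac32\big)\|\x_B\|_2^2
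=\tfrac{45}{8}\|\x_B\|_2^2.
$$
Since $B\subset U^\ell$, inequality \eqref{eq:b} yields
$$
\|\h^\ell_B-\x_B\|_2^2\leq\tfrac1{90}R_\ell\leq\tfrac1{16}\|\x_B\|_2^2.
$$
Thus $\|\h^\ell_B\|_2\geq\frac34\|\x_B\|_2$, and so
$\abs{\h^\ell_j}\geq\frac34\theta$ for some $j\in B$. This index is not selected,
because $B$ is disjoint from $\Lambda^{n+t}$. Hence $\h^\ell$ has modulus at least
$\frac34\theta$ at all the $M$ indices that are selected, and \eqref{eq:c} gives
$$
R_\ell-R_{\ell+1}\geq\tfrac{10}{11}\cdot\tfrac{9}{16}M\theta^2>\tfrac12M\theta^2.
$$
Summing over the $t$ values of $\ell$, we obtain
$R_n-R_{n+t}>\frac12tM\theta^2\geq\frac32\theta^2$, which contradicts
\eqref{eq:small}.
\end{proof}

\section{Proofs of Theorem \ref{th:two} and Theorem \ref{th:slow}}

\begin{proof}[Proof of Theorem \ref{th:two}]
The order of the RIP is at least $\#(S\cup\Lambda^K)$. The second bound follows from
the first, since
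$$
\|\x-\x^K\|_2\leq\sqrt{20/19}\,\|\br^K-\bw\|_2
\qquad\text{and}\qquad 201\sqrt{20/19}<207.
$$
Suppose that the first bound fails. Then $R_K>0$, and
$\|\bw\|_2\leq\|\br^\ell\|_2/200$ for all $\ell\leq K$. We go through the proof of
Lemma \ref{le:basic} with $\delta=1/20$. Inequality \eqref{eq:c} is unchanged, as its
proof does not use $\y=A\x$. In the proof of \eqref{eq:a} we now have
$\|\br^\ell\|_2\leq\|A\x_{U^\ell}\|_2+\|\bw\|_2$, and hence
\begin{equation}\label{eq:a2}
R_\ell\leq\tfrac{21}{20}\big(\tfrac{200}{199}\big)^2\|\x_{U^\ell}\|_2^2
\leq\tfrac{16}{15}\|\x_{U^\ell}\|_2^2.
\end{equation}
In the proof of \eqref{eq:b} we have $A\z=\br^\ell-\bw$ and
$(\h^\ell-\z)_W=(A_W^HA_W-I)\z_W+A_W^H\bw$, and hence
\begin{equation}\label{eq:b2}
\|(\h^\ell-\x)_{U^\ell}\|_2^2
\leq\Big(\tfrac1{20}\sqrt{\tfrac{20}{19}}\cdot\tfrac{201}{200}
+\tfrac1{200}\sqrt{\tfrac{21}{20}}\Big)^2R_\ell\leq\tfrac1{300}R_\ell.
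\end{equation}

We now prove \eqref{eq:inv} with $t:=\lceil2/M\rceil$ and with $\frac34$ in place of
$\frac23$. The case $i=0$ follows from \eqref{eq:a2}. If the induction step fails,
define $n$, $C$, $B$ and $\theta$ as before. Then \eqref{eq:B} and \eqref{eq:small}
become
$$
\|\x_B\|_2^2>\big(\tfrac{15}{16}-\tfrac34\big)R_{n+t}=\tfrac3{16}R_{n+t}
\qquad\text{and}\qquad R_n-R_{n+t}<\tfrac43\theta^2.
$$
For $n\leq\ell<n+t$ we get $R_\ell<\frac{20}{3}\|\x_B\|_2^2$, so that, by
\eqref{eq:b2},
$$
\|\h^\ell_B-\x_B\|_2^2\leq\tfrac1{45}\|\x_B\|_2^2
\leq\big(\tfrac3{20}\big)^2\|\x_B\|_2^2.
$$
Thus $\abs{\h^\ell_j}\geq\frac{17}{20}\theta$ for some unselected index $j\in B$, and
\eqref{eq:c} gives
$$
R_\ell-R_{\ell+1}\geq\tfrac{20}{21}\big(\tfrac{17}{20}\big)^2M\theta^2
>\tfrac23M\theta^2.
$$
Since $tM\geq2$, summing over $\ell$ gives $R_n-R_{n+t}>\frac43\theta^2$, which is
impossible. So the induction goes through and yields $R_K=0$, contrary to $R_K>0$.
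\end{proof}

\begin{proof}[Proof of Theorem \ref{th:slow}]
By the spark condition, it is enough to show that $S\subset\Lambda^K$. Suppose not.
Then Lemma \ref{le:basic} applies with $\delta=1/10$. Scale $\x$ so that
$\min_{j\in S}\abs{\x_j}=1$. Since $\frac1{90}\cdot\frac{11}{10}<\frac1{81}$,
inequalities \eqref{eq:a} and \eqref{eq:b} give
$$
\|\h^\ell_{U^\ell}\|_2^2\geq\tfrac{64}{81}\|\x_{U^\ell}\|_2^2
\geq\tfrac{64}{81}\,\#U^\ell.
$$
If $\ell<K$ and $\#U^\ell\geq M$, it follows that
$\|\h^\ell_{T^\ell}\|_2^2\geq\frac{64}{81}M$, and then
$R_\ell-R_{\ell+1}\geq\frac23M$ by \eqref{eq:c}. As $R_0\leq\frac{11}{10}C_0^2s'$,
the number $n$ of such $\ell$ is at most $2C_0^2s'/M$. Since $M\leq s'/M$, we have
$n+M\leq K$, and in particular $\#U^n\leq M-1$. Now apply Theorem \ref{th:main} with
the initial set $\Lambda^n$. It shows that $\x$ is recovered after at most
$\lceil3/M\rceil(M-1)\leq M$ further iterations. Hence
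$S\subset\Lambda^{n+M}\subset\Lambda^K$, a contradiction.
\end{proof}

\end{document}
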